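# The Worst-Case Relaxation Time of Crawling Subtrees in Large Graphs with Comparable Degrees

Claude

*Autonomous unpublished manuscript*

## Abstract

The crawling chain samples a uniform subtree with $k$ edges from a graph by repeatedly deleting one leaf and adding another. We ask how much slower it can be than the simple random walk on the same graph. Consider connected graphs with minimum degree $\delta\ge2$, maximum degree $\Delta$, bounded ratio $\Delta/\delta$ and at least $k^3\Delta^2$ vertices. We prove that the ratio of the two relaxation times is at most
$$k^{O(1)}\,(\Delta/\delta)^k\exp\Big(O\big(k\sqrt{\ln\delta/\delta}\big)\Big).$$

For large $\delta$ and $k\ge\sqrt\delta$, a barbell graph variant shows that both exponential factors are needed, the second up to the constant in its exponent. In particular, on $r$-regular graphs of this size with $r$ large, the worst-case slowdown is polynomial in $k$ exactly when $k=O(\sqrt{r\ln r})$.

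*Keywords*: graph sampling, random subtrees, Metropolis-Hastings, relaxation time, regular graphs.

## 1. Definitions

Throughout, $G(V,E)$ is a finite connected simple graph with $n$ vertices. Its degrees $d_x$ have minimum $\delta\ge2$ and maximum $\Delta$, and $\rho=\Delta/\delta$. For $B\subseteq V$, we write $\Gamma(B)$ for the set of vertices having a neighbour in $B$. Two vertex sets are *adjacent* if they are disjoint and joined by an edge.

Let $\lambda_1$ be the second smallest eigenvalue of the normalized Laplacian, so that $1/\lambda_1$ is the relaxation time of the simple random walk. Then $\lambda_1\le2$, and every $F:V\to\mathbb R$ satisfies
$$\min_{z\in\mathbb R}\sum_{x\in V}(F(x)-z)^2\le\frac1{\delta\lambda_1}\sum_{xy\in E}(F(x)-F(y))^2.\tag{1}$$

A *subtree* is a subgraph, not necessarily induced, which is a tree. Its *size* is its number of edges. We fix $k\ge2$ and denote by $\Omega$ the set of subtrees of size $k$, and by $\pi$ the uniform distribution on $\Omega$. A *growth* of a tree $T$ from a vertex $x$ is a sequence of subtrees $x=T_0\subset T_1\subset\dots\subset T_j=T$ in which $T_i$ has size $i$. Finally,
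$$\varepsilon=\sqrt{\frac{\ln\delta}{\delta}},\qquad m=\lceil\varepsilon\delta\rceil,\qquad\Lambda=k\,e^{k\varepsilon}.$$

We fix $\rho_0\ge1$ and assume $\rho\le\rho_0$. The letters $c,C$ denote positive constants which depend only on $\rho_0$ and may change from line to line. The constant $\delta_0$ is sufficiently large in terms of $\rho_0$. Since $\Lambda\ge2$, constants and powers of $k$ can be absorbed into $\Lambda^C$.

## 2. Literature review

Moving leaves is an old way of simulating random trees. In polymer physics it is the amoeba algorithm of Seitz and Klein (1981), whose speed was studied numerically by van der Hoek, Rosa, and Everaers (2024). Fredes and Marckert (2021) survey related chains on the subtrees of a graph.

Eid, Mamitsuka, and Wicker (2019) proposed the crawling chain for general graphs and stated the bound
$$2a^2\Delta k^2(k+1)^2(D+k)\Big(\frac{2\Delta}{\lambda_1}+1\Big)$$
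on its relaxation time. Here $D$ is the diameter and $a$ is the largest number of trees of $\Omega$ through a vertex. In an $r$-regular graph of large girth $a$ is roughly $(er)^k$. Their bound is then roughly $(er)^{2k}D/\lambda_1$, and it deteriorates as the degree increases. We know of no later improvement.

More is known about the analogous walk on connected *induced* subgraphs. Improving on Agostini, Bressan, and Haddadan (2019), Bressan (2021) showed that for subgraphs with $k+1$ vertices its relaxation time is at most $k^{O(k)}\rho^k/\lambda_1$, and that the power $\rho^k$ is needed. His result covers all graphs, but the factor $k^{O(k)}$ leaves open the behaviour for growing $k$. For induced subgraphs of variable size, Read-McFarland and Štefankovič (2020) and Blanca, Cannon, and Perkins (2022) located a computational threshold. The latter paper samples by exploring a percolation cluster.

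We use several ideas from elsewhere. Luczak and Winkler (2004) showed that uniform $d$-ary trees can be grown leaf by leaf. Caraceni and Stauffer (2020) used such growths to dismantle one plane tree while building another, which gives random canonical paths in the sense of Sinclair (1992). Draganić, Methuku, Munhá Correia, and Sudakov (2023) built self-avoiding walks in expanders one segment at a time. Chains of cliques are classical slow examples for random walks (Aldous and Fill 2002).

Our contribution is to determine what should replace the factor $a^2$ in large graphs with bounded $\rho$. Up to powers of $k$, it is at most $\rho^ke^{Ck\varepsilon}$. For $\delta\ge\delta_0$ and $k\ge\sqrt\delta$ it can be as large as $\rho^ke^{k\varepsilon/12}$. The main difficulty is that the new tree must avoid itself and the old tree, in a graph with no assumed expansion, while losing almost no entropy.

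## 3. The crawling method

Two distinct trees of $\Omega$ are *neighbours* if they have a common subtree of size $k-1$. The number $\deg T$ of neighbours of $T$ is at most $k^2\Delta$. The crawling chain is the lazy Metropolis-Hastings chain with
$$P(T,T')=\frac1{2\max(\deg T,\deg T')}$$
for neighbours $T,T'$, the remaining mass being on $P(T,T)$. It is symmetric, so $\pi$ is invariant. Let $K$ be its relaxation time, the inverse of its spectral gap. For $f:\Omega\to\mathbb R$, let $Q(f)$ be the sum of $(f(T)-f(T'))^2$ over unordered pairs of neighbours. The variational formula for the gap gives
$$K\le2k^2\Delta\,\sup_{f\text{ nonconstant}}\frac{\min_z\sum_T(f(T)-z)^2}{Q(f)}.\tag{2}$$

Some condition relating $n$ and $k$ is needed even for irreducibility. Hang a triangle by a bridge from each of two vertices of a cycle, and let $k=n-2$. Every subtree of size $k$ or $k-1$ meets both triangles. It therefore contains one of the two arcs between them, and no move changes that arc.

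### 3.1. Growing trees leaf by leaf

A *$d$-ary tree* is a finite subtree, containing the root, of the infinite tree in which each vertex has $d$ numbered children. The number of those of size $j$ is $t_j(d)=\frac1{j+1}\binom{d(j+1)}j$. Stirling's formula gives
$$\Big(1-\frac1d\Big)^j\frac{(ed)^j}{(j+1)^{3/2}}\le t_j(d)\le\frac{2(ed)^j}{(j+1)^{3/2}}.\tag{3}$$

We use the theorem of Luczak and Winkler (2004): *for every $d\ge2$ there is a random sequence $\tau_0\subset\tau_1\subset\cdots$ in which $\tau_j$ is a uniform $d$-ary tree of size $j$.*

**Lemma 1.** *A vertex $x$ lies in at most $t_j(\Delta)$ subtrees of size $j$. Each such subtree $T$ can be given a random growth from $x$ so that, for all $i\le j$ and all $R$,*
$$\sum_T\Pr(T_i=R)\le\frac{t_j(\Delta)}{t_i(\Delta)}.$$

*Proof.* Number the edges at each vertex of $G$. Reading these numbers outwards from $x$ maps the subtrees through $x$ injectively to $\Delta$-ary trees, $T\mapsto\widehat T$. To grow $T$, condition the Luczak-Winkler sequence on $\tau_j=\widehat T$ and carry it back to $G$. The sum is then at most
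$$\sum_\sigma\Pr(\tau_i=\widehat R\mid\tau_j=\sigma)=t_j(\Delta)\Pr(\tau_i=\widehat R),$$
where $\sigma$ runs over all $\Delta$-ary trees of size $j$. □

In particular, each vertex $x$ lies in at most $(e\Delta)^k$ trees of $\Omega$. Since $1/\Delta\le\varepsilon$, we also get
$$\sum_{T\in\Omega,\;T\ni x}\Pr(T_{k-i}=R)\le\Lambda^C(e\Delta)^i.\tag{4}$$

Lemma 1 serves to dismantle an arbitrary tree. Algorithm 1 builds a new piece, starting in a set $S$ and avoiding a set $U$. It is used only in the analysis.

**Algorithm 1** Generate a piece

1. Draw the Luczak-Winkler sequence $\tau_0\subset\dots\subset\tau_{2j}$ with $d=\delta$.
2. Map the root to a uniform vertex of $S$. Map each later vertex to a uniform neighbour of the image of its parent.
3. Examine the vertices in order of appearance. Discard a vertex if its parent is discarded, if its image is in $U$, or if its image is that of a vertex already kept. Otherwise keep it.
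4. Return the growth $R_0\subset R_1\subset\cdots$ formed by the images of the kept vertices.

**Lemma 2.** *Let $\delta\ge\delta_0$ and $1\le j\le m$. Let $S,U\subseteq V$ satisfy $S\neq\emptyset$ and $|U|\le3\varepsilon|S|$. There is a random growth $R_0\subset\dots\subset R_j$ in $G-U$, with $R_0\in S$, such that for all $y$, $R$ and $i\le j$,*
$$\Pr(R_0=y,\ R_i=R)\le\frac{Cj^{5/2}e^{Cj\varepsilon}}{|S|}\,(e\delta)^{-i}.$$

*Proof.* Run Algorithm 1 and call its map $\varphi$. Let $d_U(u)$ be the number of neighbours of $u$ in $U$. Since $2j\le\delta$, the two sides of (3) with $d=\delta$ agree up to a constant factor for all sizes up to $2j$.

We first show that few vertices are discarded. Condition on the sequence $(\tau_t)$. By reversibility of the simple random walk, $\Pr(\varphi(v)=u)\le\rho/|S|$ for all $v,u$. Hence $\mathbb E\,d_U(\varphi(v))\le C\varepsilon\delta$. Call $v$ *bad* if its image lies in $U$ or equals an earlier image. This has probability at most $3\rho\varepsilon+2j/\delta\le C\varepsilon$. Every discarded vertex is bad or descends from a bad vertex.

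A $\delta$-ary tree with $s$ vertices has at most $\delta s$ unused child positions. So the expected number of non-root vertices of $\tau_{2j}$ whose tree of descendants has size $i$ is at most
$$\frac{t_i(\delta)\,t_{2j-1-i}(\delta)\,\delta(2j-i)}{t_{2j}(\delta)}\le\frac{Cj^{3/2}}{(i+1)^{3/2}(2j-i)^{1/2}}.$$
Multiply by $i+1$, sum over $i<2j$ and add the contribution of the root. The expected number of discarded vertices is then at most $C\varepsilon j^{3/2}$. This is at most $j/4$, because $\varepsilon\sqrt m\to0$ as $\delta\to\infty$.

By Markov's inequality, the following event $\mathcal G$ has probability at least $1/2$: at most $j$ vertices are discarded, and $\sum_vd_U(\varphi(v))\le Cj\varepsilon\delta$. On $\mathcal G$ the tree $R_j$ exists. The required growth is the output conditioned on $\mathcal G$.

Now suppose that $\mathcal G\cap\{R_0=y,R_i=R\}$ has positive probability. Let $b_u$ be the number of neighbours of $u$ in $U\cup V(R)$. Then
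$$\sum_{u\in R}b_u\le Cj\varepsilon\delta+(j+1)^2\le Cj\varepsilon\delta.$$
On this event, the following holds for some $t\le2j$:

$(*)$ A subtree of $\tau_t$ containing the root is mapped isomorphically onto $R$, and all other children of its vertices are mapped into $U\cup V(R)$.

Given that the root is mapped to $y$, replace $\tau_t$ by the Galton-Watson tree in which each of the $\delta$ child positions is occupied with probability $1/\delta$. We bound the probability of $(*)$ by a union bound over the subtree. Let $u$ have $c_u$ children in $R$ rooted at $y$. Their positions can be chosen in at most $\delta^{c_u}$ ways. Each is occupied and correctly mapped with probability at most $\delta^{-2}$. The other positions behave as required with probability
$$\Big(1-\frac{1-b_u/d_u}{\delta}\Big)^{\delta-c_u}\le\exp\Big(-1+\frac{b_u+c_u}{\delta}\Big).$$
As $\sum_uc_u=i$, the probability of $(*)$ is at most $(e\delta)^{-i}e^{Cj\varepsilon}$.

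The Galton-Watson tree has size $t$ with probability
$$t_t(\delta)\,\delta^{-t}(1-1/\delta)^{(\delta-1)(t+1)+1}\ge c(t+1)^{-3/2},$$
and conditionally on this it has the law of $\tau_t$. We conclude by summing over $t\le2j$, multiplying by the probability $1/|S|$ of the root, and dividing by $\Pr(\mathcal G)$. □

We next bound the cost of crawling from one tree to another. Fix $f:\Omega\to\mathbb R$. For a subtree $Z$ of size $k+1$, let $g(Z)$ be the sum of $(f(Y)-f(Y'))^2$ over the unordered pairs of distinct trees of $\Omega$ contained in $Z$. Such trees are neighbours and their union is $Z$. Therefore
$$Q_x:=\sum_{Z\ni x}g(Z)\qquad\text{satisfies}\qquad\sum_xQ_x\le(k+2)Q(f).\tag{5}$$

**Lemma 3.** *Let $x\in V$. Let $\nu$ be a finite measure on pairs of growths of vertex-disjoint trees $T,N\in\Omega$, with $T_0=x$ and $N_0\in\Gamma(x)$. Suppose that $\nu(N_0=y,\,T_{k-i}=R,\,N_i=R')\le\beta$ for all $i,y,R,R'$. Then*
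$$\int(f(T)-f(N))^2\,d\nu\le(k+1)^2\beta\,Q_x.$$

*Proof.* Write $y=N_0$. Put $Y_0=T$, $Y_{k+1}=N$, and $Y_i=T_{k-i}\cup\{xy\}\cup N_{i-1}$ for $1\le i\le k$. Both $Y_i$ and $Y_{i+1}$ lie in $Z_i=T_{k-i}\cup\{xy\}\cup N_i$. By the Cauchy-Schwarz inequality,
$$(f(T)-f(N))^2\le(k+1)\sum_{i=0}^kg(Z_i).$$
Given $Z=Z_i$, there are at most $k+1$ choices for $y$. Deleting $xy$ from $Z$ then determines $i$, $T_{k-i}$ and $N_i$. □

### 3.2. Backbones

In this subsection $\delta\ge\delta_0$, $k>\varepsilon\delta$ and $n\ge k^3\Delta^2$. One piece is now too small in general, so we attach many pieces to a small connected set with many neighbours. Let
$$A=\Big\lceil\frac{2(k+1)}{\varepsilon\delta}\Big\rceil\le\frac{4k}{\varepsilon\delta}=\frac{4k\varepsilon}{\ln\delta}.$$
Then
$$9A\le k\qquad\text{and}\qquad(e\Delta)^A\le\Lambda^C.\tag{6}$$
A *backbone* is a connected vertex set $B$ with $|B|\le9A$ and $|\Gamma(B)|\ge(k+1)/\varepsilon$. It is *small* if $|B|\le3A$.

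**Lemma 4.** *There is a constant $C_1$, depending only on $\rho_0$, with the following property. Let $B$ be a backbone and let $U$ be a set of at most $2(k+1)$ vertices outside $B$. Then some random tree $N\in\Omega$ contains $B$, avoids $U$, and has a growth from each vertex of $B$ satisfying*
$$\Pr(N_i=R)\le\Lambda^{C_1}(e\delta)^{-i}\qquad\text{for all }i,R.\tag{7}$$

*Proof.* First grow a fixed spanning tree of $B$ from the given vertex. Then apply Lemma 2 repeatedly with $j=m$ and $S=\Gamma(B)$, avoiding $U$ and all vertices used so far. These number at most $3(k+1)\le3\varepsilon|S|$. Join the root of each piece to $B$ by an edge determined by that root, and then grow the piece. Stop as soon as the size is $k$.

For $i<|B|$, (7) follows from (6). Otherwise $R$ determines the pieces of $N_i$ and their roots up to order, since the pieces are the components of $R-B$. Their number $q$ is at most $\lceil k/(m+1)\rceil\le A$, and together they have $i-|B|+1-q$ edges. Since $Cm^{5/2}e^{Cm\varepsilon}\le\delta^C$,
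$$\Pr(N_i=R)\le q!\,\Big(\frac{\delta^C}{|S|}\Big)^q(e\delta)^{-i+|B|+q}.$$
Finally $q!\le|S|^q$, and (6) gives (7). □

**Lemma 5.** *Let $X\subseteq V$ with $1\le|X|\le k+1$. There are two adjacent small backbones $B_1,B_2$, both disjoint from $X$, such that $B_1$ is adjacent to $X$.*

*Proof.* Let $X^+$ consist of $X$ and the vertices with at least $\delta/4$ neighbours in $X$. Then $|X^+|\le Ck$, so $G-X^+$ has at most $Ck\Delta$ components. One of them, $H$, has at least $ck^2\Delta$ vertices. Every vertex of $H$ has more than $3\delta/4$ neighbours outside $X$.

We build a connected set $B\subseteq V\setminus X$ from disjoint connected *blocks* of at most three vertices. The first block is a vertex of $H$ with a neighbour in $X^+$, together with that neighbour if it is not in $X$. This block is adjacent to $X$.

Given $B$, put $W=(B\cup\Gamma(B))\setminus X$. Call a vertex of $H$ *saturated* if it has at least $\delta/4$ neighbours in $W$. The vertices of $B\cap H$ are saturated. If $H$ has an unsaturated vertex, it has one, $v$, next to a saturated vertex. A shortest path from $B$ to $v$ in $G-X$ then has length at most three. Its vertices outside $B$ form the next block.

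Assign to this block the neighbours of $v$ outside $X\cup W$, of which there are more than $\delta/2$. To the first block assign the neighbours outside $X$ of its vertex in $H$. These sets are pairwise disjoint. As $A\delta/2\ge(k+1)/\varepsilon$, every connected union of $A$ blocks is a small backbone.

When the construction stops, all of $H$ is saturated, so $|H|\le4\rho|W|\le4\rho(\Delta+1)|B|$. There are thus at least $ck^2$ blocks. For $\delta\ge\delta_0$ this exceeds $4A^2\Delta$, which is at most $64\rho k^2/\ln\delta$.

Make each block after the first a child of an earlier block adjacent to it. Let $B_1$ be the union of the first $A$ blocks. The other blocks form at most $3A\Delta$ trees, each with its top block adjacent to $B_1$. One of these trees has at least $A$ blocks, and its first $A$ blocks form $B_2$. □

**Lemma 6.** *Let $B,B'$ be small backbones at distance at most three. They are joined by a sequence of at most five backbones in which consecutive terms are adjacent. All their vertices lie within distance $6A$ of $B\cup B'$.*

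*Proof.* Apply Lemma 5 to $X=B\cup B'$. Both $B$ and $B'$ are at distance at most $3A+3\le6A$ from $B_1\cup B_2$. Fix a breadth-first forest of $G$ whose roots are the vertices of $B_1\cup B_2$. Take a vertex of $B$ closest to the roots, and let $L$ be its path to a root, with the starting vertex removed. Then $L$ is adjacent to $B$, and it meets $B_1\cup B_2$ only at its end. Define $L'$ from $B'$ in the same way.

If both paths end in the same set, say $B_1$, use
$$B,\quad B_1\cup L,\quad B_2,\quad B_1\cup L',\quad B'.$$
Otherwise they lie in different trees of the forest and are disjoint. If, say, $L$ ends in $B_1$, use $B,\ B_1\cup L,\ B_2\cup L',\ B'$. □

### 3.3. Convergence speed

**Theorem 1.** *For every $\rho_0\ge1$ there is a constant $C$ with the following property. Let $k\ge2$, and let $G$ be a connected graph with $\delta\ge2$, $\Delta\le\rho_0\delta$ and $n\ge k^3\Delta^2$. Then the crawling chain is irreducible, and its relaxation time satisfies*
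$$K\le\frac{k^C}{\lambda_1}\Big(\frac\Delta\delta\Big)^k\exp\Big(Ck\sqrt{\frac{\ln\delta}\delta}\Big).$$
*For every starting tree $T$, the total variation distance after $t$ steps satisfies*
$$\|P^t(T,\cdot)-\pi\|^2\le\frac{n(e\Delta)^k}4\Big(1-\frac1K\Big)^{2t}.$$

*Proof.* The last inequality is the standard spectral bound for a lazy reversible chain (Diaconis and Stroock 1991), combined with $|\Omega|\le n(e\Delta)^k$.

Fix $f:\Omega\to\mathbb R$. We will find $F:V\to\mathbb R$ and a vertex $x(T)$ in each $T\in\Omega$ such that
$$\sum_T\big(f(T)-F(x(T))\big)^2\le\Lambda^C\rho^k\,Q(f)/\delta,\tag{8}$$
$$\sum_{xy\in E}(F(x)-F(y))^2\le\Lambda^C(e\delta)^{-k}\,Q(f).\tag{9}$$
Each vertex equals $x(T)$ for at most $(e\Delta)^k$ trees. So (1), (8) and (9) give
$$\min_z\sum_T(f(T)-z)^2\le\frac{\Lambda^C\rho^k}{\delta\lambda_1}\,Q(f).$$
This proves irreducibility, and (2) gives the bound on $K$. There are three cases.

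*Case 1: $\delta<\delta_0$.* Here $\Delta$ and $1/\varepsilon$ are bounded, so factors $C^k$ are absorbed into $\Lambda^C$. Let $T,T'\in\Omega$ be at distance at most one. Since $n>(2k+2)(1+k\Delta)$, deleting their vertices leaves a component with at least $k+1$ vertices. It contains a tree $N\in\Omega$ adjacent to $T\cup T'$.

Take a shortest path from $T$ to $N$. List the vertices of $T$ in the reverse order of a growth from the start of this path. Continue with the interior of the path, and then with $N$ in the order of a growth from the end of the path. Sliding a window of $k+1$ vertices along the list takes $T$ to $N$ in at most $2k+2$ moves. The same applies to $T'$.

All these trees lie within distance $Ck$ of one another, so each move serves at most $C^k$ pairs $(T,T')$. The sum of $(f(T)-f(T'))^2$ over such pairs is therefore at most $C^kQ(f)$. Choose $x(T)\in T$ arbitrarily, and let $F(x)$ be the value of $f$ at any tree containing $x$. Then (8) and (9) follow.

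*Case 2: $\delta\ge\delta_0$ and $k\le\varepsilon\delta$.* For each edge $xy$, taken with one fixed orientation, we define a random tree $T^{xy}=T^{yx}$ in $\Omega$. Start with the edge $xy$. Take the growth of Lemma 2 with $j=k$, $S=\Gamma(x)$ and $U=\{x,y\}$, join its root to $x$, and stop at total size $k$. This gives a growth from $x$ and a growth from $y$, with
$$\Pr(T_i^{xy}=R)\le\Lambda^C(e\delta)^{-(i-1)}\qquad(i\ge1).$$
Let $T^x$ be $T^{xy}$ for a uniform neighbour $y$ of $x$, grown from $x$. A given $R$ contains at most $k$ edges at $x$, so
$$\Pr(T^x_i=R)\le\Lambda^C(e\delta)^{-i}\qquad(i\ge0).$$
Put $F(x)=\mathbb Ef(T^x)$.

Given $T^x$ and a tree $T\in\Omega$ containing $x$, draw $N$ from Lemma 2 with $j=k$, $S=\Gamma(x)$ and $U=V(T)\cup V(T^x)$. This is allowed because $|U|\le3k\le3\varepsilon|S|$. Conditionally on both trees and their growths,
$$\Pr(N_0=y,N_i=R')\le\Lambda^C\delta^{-1}(e\delta)^{-i}.$$
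For each $T$, Lemma 3 gives
$$\mathbb E(f(T^x)-f(N))^2\le\Lambda^C(e\delta)^{-k}Q_x/\delta.\tag{10}$$
Now give each $T$ the growth of Lemma 1 and sum over $T$. Lemma 3 and (4) give
$$\sum_{T\ni x}\mathbb E(f(T)-f(N))^2\le\Lambda^C\rho^kQ_x/\delta.$$
By (10) and Jensen's inequality, $\sum_{T\ni x}(f(T)-F(x))^2$ obeys a bound of the same form. With (5), this proves (8) for any choice of $x(T)$.

Next take $T$ to be an independent copy of $T^x$, and apply (10) to both copies. We obtain $\operatorname{Var}f(T^x)\le\Lambda^C(e\delta)^{-k}Q_x/\delta$. This proves (9), because
$$\sum_{xy\in E}(F(x)-F(y))^2\le2\sum_x\sum_{y\in\Gamma(x)}\mathbb E\big(f(T^{xy})-F(x)\big)^2=2\sum_xd_x\operatorname{Var}f(T^x).$$

*Case 3: $\delta\ge\delta_0$ and $k>\varepsilon\delta$.* By (6), factors $\Delta^{CA}$ are now absorbed into $\Lambda^C$. Thus, by (5),
$$J_x:=(e\delta)^{-k}\sum_{\operatorname{dist}(v,x)\le11A}Q_v\qquad\text{satisfies}\qquad\sum_xJ_x\le\Lambda^C(e\delta)^{-k}Q(f).\tag{11}$$

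Say that a random tree of $\Omega$ *leans on* a backbone $B$ if it avoids $B$ and has a growth satisfying (7) from a fixed vertex of $\Gamma(B)$. Whenever such a tree exists, fix one, $N^B$, and put $\Phi(B)=\mathbb Ef(N^B)$. We make two observations about backbones whose vertices lie within distance $10A$ of $x$.

First, every $N$ leaning on $B$ satisfies
$$\mathbb E(f(N)-\Phi(B))^2\le\Lambda^CJ_x.\tag{12}$$
Indeed, draw $N$ and $N^B$ independently. Then draw $N'$ from Lemma 4, containing $B$ and avoiding both. Lemma 3 applies to $(N,N')$ and to $(N^B,N')$ with $\beta=\Lambda^{2C_1}(e\delta)^{-k}$. Jensen's inequality gives (12).

Second, if $B$ and $B'$ are adjacent, then $\Phi$ is defined at both and
$$(\Phi(B)-\Phi(B'))^2\le\Lambda^CJ_x.\tag{13}$$
To see this, use Lemma 4 to draw $N$ containing $B$ and avoiding $B'$, and then $N'$ containing $B'$ and avoiding $N$. The tree $N$ leans on $B'$, and $N'$ leans on $B$. Apply (12) to both, and Lemma 3 to $(N,N')$ along an edge from $B$ to $B'$.

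Let $B_x$ be the backbone $B_1$ of Lemma 5 for $X=\{x\}$, and put $F(x)=\Phi(B_x)$. If $xy\in E$, then $B_x$ and $B_y$ are at distance at most three. Lemma 6 and (13) give $(F(x)-F(y))^2\le\Lambda^CJ_x$, and (9) follows from (11).

For $T\in\Omega$, let $B_1^T,B_2^T$ be given by Lemma 5 with $X=V(T)$. Choose an edge from a vertex $x(T)\in T$ to $B_1^T$. Draw $N^T$ from Lemma 4, containing $B_1^T$, avoiding $T\cup B_2^T$, and grown from the end of that edge. Independently give $T$ the growth of Lemma 1 from $x(T)$. Lemma 3, (4) and (7) yield
$$\sum_{T:\,x(T)=x}\mathbb E(f(T)-f(N^T))^2\le\Lambda^C\rho^kQ_x.$$
The tree $N^T$ leans on $B_2^T$, which is adjacent to $B_1^T$. Moreover, $B_1^T$ is at distance at most two from $B_x$. So (12), (13) and Lemma 6 give $\mathbb E(f(N^T)-F(x))^2\le\Lambda^CJ_x$. Consequently
$$\sum_{T:\,x(T)=x}(f(T)-F(x))^2\le\Lambda^C\big(\rho^kQ_x+(e\Delta)^kJ_x\big).$$
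Summing over $x$ and using (5), (11) and $\delta\le\Lambda^C$ proves (8). □

## 4. Evaluation on a barbell graph variant

Eid et al. (2019) observed in simulations that the chain failed to pass between two grids joined by a few edges. We now construct a barbell whose bottleneck is only polynomially narrow for a random walk, but exponentially narrow for a large tree.

A *clique bead* is $K_{\delta+1}$ with one edge removed. A *bipartite bead* is $K_{\Delta,\Delta}$ with one edge removed. The ends of the missing edge are the *ports* of the bead. We arrange beads in a ring, joining a port of each bead to a port of the next by an edge called a *link*, and using each port once. The ring has four arcs of $2k^3\Delta$ beads, alternately of clique type and of bipartite type. Its degrees are $\delta$ and $\Delta$, and $k^3\Delta^2\le n\le16k^3\Delta^2$.

**Theorem 2.** *Let $\delta_0\le\delta\le\Delta\le\rho_0\delta$ and $k\ge\sqrt\delta$. The ring satisfies the assumptions of Theorem 1, and on it*
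$$K\ge\frac{k^{-C}}{\lambda_1}\Big(\frac\Delta\delta\Big)^k\exp\Big(\frac k{12}\sqrt{\frac{\ln\delta}\delta}\Big).$$

*Proof.* Put $\theta=\sqrt3\,\varepsilon$, so that $\theta^2\delta=3\ln\delta$. Powers of $\delta$ and $\Delta$ are at most $k^C$.

We first count the trees through the middle link of a clique arc. Give a tree with $j$ vertices the weight $s^j$, where $s=e^\theta/(e\delta)$. In one clique bead, let $w$ be the total weight of the subtrees containing both ports. Let $u$ be that of the subtrees containing a given port. For $j\le\delta+1$ we have $\prod_{i=1}^{j-2}(1-i/\delta)\le Ce^{-j^2/(2\delta)}$. The formulas of Cayley and Stirling therefore give
$$w\le\sum_{j\ge2}\binom{\delta-1}{j-2}j^{j-2}s^j\le\frac{Ce^{\theta^2\delta/2}}{\delta^2}\sum_{j\ge1}j^{-1/2}e^{-(j-\theta\delta)^2/(2\delta)}.$$
Splitting the last sum at $j=\sqrt\delta$ bounds it by $C\delta^{1/4}$. Thus $w\le C\delta^{-1/4}\le1/2$. In the same way,
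$$u\le\sum_{j\ge1}\binom\delta{j-1}j^{j-2}s^j\le\delta^C.$$

A tree of $\Omega$ through the middle link stays in the arc. On each side it passes through some number of beads and ends in the next one. These trees therefore have total weight at most $(u/(1-w))^2$, and their number is at most
$$4u^2s^{-(k+1)}\le k^C(e\delta)^ke^{-\theta k}.\tag{14}$$

We next count trees in a bipartite arc. Let $j=\lfloor\theta\Delta\rfloor$. The graph $K_{j,j}$ has $j^{2j-2}$ spanning trees, and by symmetry a fraction $(2j-1)/j^2$ of them use a given edge. So the number of subtrees of a bipartite bead containing both ports, with $j$ vertices on each side, is
$$\binom{\Delta-1}{j-1}^2j^{2j-2}\Big(1-\frac1j\Big)^2\ge\frac{c\,(e\Delta)^{2j}e^{-j^2/\Delta}}{\Delta^2j}\ge(e\Delta)^{2j}e^{-2j\theta}\,\delta^{\rho/3}.$$
The first inequality uses $j^3\le\Delta^2$. The second uses
$$2j\theta-j^2/\Delta\ge3\rho\ln\delta-1,\qquad\Delta^2j\le C\delta^{5/2}\sqrt{\ln\delta},\qquad3\rho-\tfrac52\ge\tfrac\rho2.$$

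Join such subtrees in $h=\lceil(k+1)/(2j)\rceil$ consecutive beads. We obtain at least $(e\Delta)^{2jh}e^{-2jh\theta}\delta^{\rho h/3}$ trees of size $k'=2jh-1\ge k$, all through a common port. Grow them from that port by Lemma 1 and stop at size $k$. Each resulting tree receives total probability at most $t_{k'}(\Delta)/t_k(\Delta)$. So the number of trees of $\Omega$ in the arc is at least
$$t_k(\Delta)\,e^{-2jh\theta}\,\delta^{\rho h/3}.$$
Here $2jh\le k+2j$ and $e^{2j\theta}\le\delta^{6\rho}$. Also $h\ge k/(2\theta\Delta)$, which gives $\delta^{\rho h/3}\ge e^{k\varepsilon/11}$. By (3), and since $1/\Delta=o(\varepsilon)$, the number is at least
$$k^{-C}(e\Delta)^ke^{-\theta k}e^{k\varepsilon/12}.\tag{15}$$

Deleting the middle links of the two clique arcs cuts the ring into two isomorphic halves. Let $\mathcal S$ be the set of trees of $\Omega$ inside one half. Then $\pi(\mathcal S)\le1/2$, and $|\mathcal S|$ is at least (15). Every move out of $\mathcal S$ ends in the set $\mathcal M$ of trees containing one of the two links. Since $P$ is symmetric, testing the gap on the indicator of $\mathcal S$ gives $1/K\le2|\mathcal M|/|\mathcal S|$. By (14) and (15),
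$$K\ge k^{-C}\rho^ke^{k\varepsilon/12}.$$
Finally, a connected graph of diameter $D$ satisfies $\lambda_1\ge1/(D\sum_xd_x)$ (Chung 1997, Lemma 1.9). Here this gives $\lambda_1\ge1/(\Delta n^2)\ge k^{-C}$. □

**Corollary 1.** *Let $K^*(k,r)$ be the supremum of $\lambda_1K$ over connected $r$-regular graphs with at least $k^3r^2$ vertices. Along any sequence of pairs $(k,r)$ with $k\ge2$ and $r$ sufficiently large, $K^*(k,r)\le k^{O(1)}$ if and only if $k=O(\sqrt{r\ln r})$.*

*Proof.* Take $\rho_0=1$ and write $k=b\sqrt{r\ln r}$, so that $k\varepsilon=b\ln r$. If $k<r^{1/4}$ then $k\varepsilon\le1$, and otherwise $k\varepsilon\le4b\ln k$. So Theorem 1 gives a polynomial bound when $b$ is bounded. If $b\to\infty$ along a subsequence, then
$$\frac{k\varepsilon}{\ln k}\ge\frac{b\ln r}{\ln b+\ln r}\to\infty,$$
and Theorem 2 excludes a polynomial bound. □

## 5. Conclusion

For connected graphs with bounded degree ratio and at least $k^3\Delta^2$ vertices, with $\delta$ large and $k\ge\sqrt\delta$, the worst-case slowdown of the crawling method is given by
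$$\ln\sup_G\lambda_1K=k\ln\frac\Delta\delta+\Theta\Big(k\sqrt{\frac{\ln\delta}\delta}\Big)+O(\ln k).$$
The upper bound also holds for all $\delta\ge2$ and $k\ge2$. Neither the diameter nor the number of subtrees at a vertex appears. On regular graphs, the worst-case cost per edge of the tree falls from about $(er)^2$ in the earlier bound to $1+\Theta(\sqrt{\ln r/r})$, so a high degree helps the chain.

The constants were not optimized and $\delta_0$ is large, so the results describe orders of growth rather than practical run lengths. We have not determined the constant in the second term, the smallest admissible number of vertices, or the behaviour when $\Delta/\delta$ is unbounded.

## References

Agostini M, Bressan M, Haddadan S (2019). "Mixing Time Bounds for Graphlet Random Walks." *Information Processing Letters*, **152**, 105851.

Aldous D, Fill JA (2002). *Reversible Markov Chains and Random Walks on Graphs*. Unfinished monograph.

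Blanca A, Cannon S, Perkins W (2022). "Fast and Perfect Sampling of Subgraphs and Polymer Systems." arXiv:2202.05907.

Bressan M (2021). "Efficient and Near-Optimal Algorithms for Sampling Small Connected Subgraphs." arXiv:2007.12102. Short version in *Proceedings of STOC 2021*.

Caraceni A, Stauffer A (2020). "Polynomial Mixing Time of Edge Flips on Quadrangulations." *Probability Theory and Related Fields*, **176**, 35–76.

Chung FRK (1997). *Spectral Graph Theory*. American Mathematical Society.

Diaconis P, Stroock D (1991). "Geometric Bounds for Eigenvalues of Markov Chains." *The Annals of Applied Probability*, **1**(1), 36–61.

Draganić N, Methuku A, Munhá Correia D, Sudakov B (2023). "Cycles with Many Chords." arXiv:2306.09157.

Eid A, Mamitsuka H, Wicker N (2019). "A Metropolis-Hastings Sampling of Subtrees in Graphs." *Austrian Journal of Statistics*, **48**(5), 17–33.

Fredes L, Marckert JF (2021). "Models of Random Subtrees of a Graph." arXiv:2102.12738.

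Luczak M, Winkler P (2004). "Building Uniformly Random Subtrees." *Random Structures & Algorithms*, **24**(4), 420–443.

Read-McFarland A, Štefankovič D (2020). "The Hardness of Sampling Connected Subgraphs." In *LATIN 2020: Theoretical Informatics*. Springer.

Seitz WA, Klein DJ (1981). "Excluded Volume Effects for Branched Polymers." *The Journal of Chemical Physics*, **75**, 5190–5193.

Sinclair A (1992). "Improved Bounds for Mixing Rates of Markov Chains and Multicommodity Flow." *Combinatorics, Probability and Computing*, **1**(4), 351–370.

van der Hoek PHW, Rosa A, Everaers R (2024). "Amoeba Monte Carlo Algorithms for Random Trees with Controlled Branching Activity: Efficient Trial Move Generation and Universal Dynamics." arXiv:2406.19547.
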